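# Complex Spacing Ratios at Weak Dissipation: Ginibre and Poisson Statistics from Finitely Many Random Jump Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting distribution of complex spacing ratios for weakly dissipative random Liouvillians with any fixed number of jump operators. The Hilbert-space dimension $N$ tends to infinity, the Hamiltonian has bandwidth of order one, and the dissipation rate obeys $\log N\le\gamma N\le N^{1/300}$. First, let the jump operators be proportional to the Kraus operators of a Haar-random channel, and let the Hamiltonian have GUE or independent levels. We prove that the local statistics at nonreal bulk points, and the ratio distribution of the whole spectrum, converge to those of the Ginibre ensemble. A single random unitary jump operator suffices. Second, for a GUE Hamiltonian with unnormalized Gaussian jump operators, we prove that the same rates give Poisson statistics and a flat ratio distribution. Rates of order one are not covered.

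## I. Introduction

The generator of a Markovian open quantum system is non-Hermitian, and its eigenvalues spread over the complex plane. A central aim of the theory of dissipative quantum chaos is to decide when the correlations of these eigenvalues are universal.

For closed systems, Poisson statistics is conjectured to accompany integrability and random-matrix statistics to accompany chaos [1]. Grobe, Haake, and Sommers [2] proposed the planar Poisson process and the Ginibre ensemble as the dissipative counterparts; see also Ref. [3]. Sá, Ribeiro, and Prosen [4] introduced the complex spacing ratio, which separates the two cases without unfolding. They observed the Ginibre law numerically in several models, including a strongly dissipative random Liouvillian with two jump operators. Random Liouvillians [5–7] have since become the standard models of generic open dynamics; see Ref. [8] for a review.

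On the rigorous side, Ginibre bulk statistics is known for matrices with independent entries [9–11], for certain deformed Ginibre matrices [12], and for Gaussian block band matrices [13]. These results leave two questions open. First, a Liouvillian with a bounded number of jump operators has $N^4$ entries built from only $O(N^2)$ random numbers, and to our knowledge no Ginibre limit has been proved for such an operator. Second, it is unclear whether genericity alone produces Ginibre ratios. Naves, Klein Kvorning, and Larson [14] announced preliminary evidence of planar Poisson statistics in chaotic Liouvillians, and Wang *et al.* [15] examined numerically when a Liouvillian inherits the statistics of its no-jump part.

In this paper we answer both questions for rates $\log N\le\gamma N\le N^{1/300}$, a range that begins just above the level spacing of the Hamiltonian. Any fixed number of random jump operators normalized by $\sum_\mu W_\mu^\dagger W_\mu=\gamma$ produces the Ginibre law, for GUE or independent energy levels. With a GUE Hamiltonian and without the normalization, the ratio distribution is flat.

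The paper is organized as follows. Section II states the results. Section III provides three general tools, which Sec. IV applies to the two ensembles. Section V lists open problems. Appendices A and B prove the random-matrix limit on which the Ginibre result rests.

## II. Overview and main results

Fix an integer $r\ge1$ and consider the Liouvillian on $N\times N$ matrices,
$$
\mathcal L\rho=-i[H,\rho]+\sum_{\mu=1}^r\Big(W_\mu\rho W_\mu^\dagger-\tfrac12\{W_\mu^\dagger W_\mu,\rho\}\Big).\tag{1}
$$
We allow two types of Hamiltonian. Either $H$ is a GUE matrix with $\mathbb E|H_{ab}|^2=1/N$, and $p$ denotes the semicircle density, or its eigenvalues are independent with a fixed bounded, compactly supported density $p$. The limiting density of energy differences (Bohr frequencies) is
$$\nu(\omega)=\int p(E)\,p(E-\omega)\,dE.$$

Let $G_1,\dots,G_r$ be independent of $H$, with independent centered complex Gaussian entries of variance $1/(rN)$. Put $\Omega=\sum_\mu G_\mu^\dagger G_\mu$. We compare
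$$
\text{normalized jumps: } W_\mu=\sqrt\gamma\,G_\mu\Omega^{-1/2},\qquad
\text{Gaussian jumps: } W_\mu=\sqrt\gamma\,G_\mu .
$$
The matrices $K_\mu=G_\mu\Omega^{-1/2}$ stack into a Haar-distributed $rN\times N$ isometry, independent of $\Omega$. They are the Kraus operators of the random channel of Ref. [16], and for $r=1$ we get a Haar unitary. The macroscopic spectra of channel-generated Liouvillians are studied in Ref. [7]. Gaussian jumps give the ensemble of Refs. [4,6], except that we do not remove the traces of the $G_\mu$.

For each eigenvalue $\lambda_k$ of $\mathcal L$, with nearest and next-to-nearest neighbors $\lambda_k^{\rm NN}$ and $\lambda_k^{\rm NNN}$, the complex spacing ratio [4] is
$$
z_k=\frac{\lambda_k^{\rm NN}-\lambda_k}{\lambda_k^{\rm NNN}-\lambda_k}.
$$
Undefined ratios may be given any value in the closed unit disk. Let $\varrho^{(N)}$ be the empirical distribution of all $N^2$ ratios of one realization.

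The *Ginibre process* is the determinantal process of unit intensity with kernel $\exp[\pi(\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2)]$. We write $\varrho_{\rm GinUE}$ for the law of the ratio at a typical point of this process; it is evaluated in Ref. [17]. For the Poisson process, the corresponding law $\varrho_{\rm Poi}$ is uniform on the unit disk [4]. Point processes converge in distribution, in the vague topology.

**Theorem 1 (normalized jumps).** *Fix $r\ge1$, let $H$ be of either type, and assume $\log N\le\gamma N\le N^{1/300}$. As $N\to\infty$:*

*(i) For fixed $\omega\neq0$ and $|x|<\pi\nu(\omega)/r$, the eigenvalues of*
$$\sqrt{\frac r{2\pi}}\,\frac N\gamma\,\big(\mathcal L+\gamma-\gamma^2x+i\omega\big)$$
*converge to the Ginibre process.*

*(ii) $\varrho^{(N)}\to\varrho_{\rm GinUE}$ weakly in probability.*

**Theorem 2 (Gaussian jumps).** *Fix $r\ge1$, let $H$ be a GUE matrix, and assume $\gamma N^{3/2}\to\infty$ and $\gamma N\le N^{1/300}$. As $N\to\infty$:*

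*(i) For fixed real $x$ and $\omega\ne0$ with $\nu(\omega)>0$, the eigenvalues of*
$$\gamma^{-1/2}N^{5/4}\big(\mathcal L+\gamma-\gamma x/\sqrt N+i\omega\big)$$
*converge to a Poisson process of intensity $\nu(\omega)\sqrt{r/\pi}\,e^{-rx^2}$.*

*(ii) $\varrho^{(N)}\to\varrho_{\rm Poi}$ weakly in probability.*

In particular, the signatures $\langle|z|\rangle$ and $\langle\cos\arg z\rangle$ of Ref. [4] converge in both cases. The exponent $1/300$ is not optimized.

The mechanism is related to the secular approximation [18]. In the eigenbasis of $H$, the mode $|a\rangle\langle b|$ oscillates at frequency $E_a-E_b$. Modes in a narrow frequency window share no index, so different entries of the resonant block involve different entries of the jump operators. This block is a non-Hermitian Rosenzweig–Porter matrix with non-Gaussian entries. The Gaussian version was introduced in Ref. [19], where Ginibre ratios were found numerically; see also Ref. [20].

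With normalized jumps, all modes have the same bare decay rate, and many of them hybridize. With Gaussian jumps, the fluctuations of $\Omega_{aa}$ spread the bare rates over a width $\gamma/\sqrt N$, which detunes the modes. The work lies in showing that the off-resonant modes do not affect individual spacings, and in proving universality for the resonant block.

## III. Analytical results: local limits and resonant blocks

Constants $c,C>0$ do not depend on $N$. We write $O_P$ for bounds in probability, and "w.h.p." means with probability tending to one.

### A. From local limits to ratios

**Lemma 1.** *Consider $N^2$ random points $\lambda_k$, a scale $\delta>0$, and an affine map $\lambda_*:\mathbb R^2\to\mathbb C$ with Jacobian of modulus $N^2\delta^2$, all depending on $N$. Let $f$ be a fixed probability density on $\mathbb R^2$, and let $\mathcal P$ be the Ginibre or the unit Poisson process. Suppose that at almost every pair of points $\mathbf x$ of $\{f>0\}$, the two processes $\{\sqrt{f(\mathbf x)}\,(\lambda_k-\lambda_*(\mathbf x))/\delta\}$ converge jointly to independent copies of $\mathcal P$. Then $\varrho^{(N)}$ converges weakly in probability to the ratio law of $\mathcal P$.*

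*Proof.* Let $0\le g\le1$ be continuous on the closed disk, with mean $\langle g\rangle$ under the limiting law. Take a continuous, compactly supported $\chi\ge0$ of integral one. Then
$$
\frac1{N^2}\sum_kg(z_k)=\int F_N(\mathbf x)\,d\mathbf x,\qquad
F_N(\mathbf x)=\sum_k\chi\Big(\frac{\lambda_k-\lambda_*(\mathbf x)}\delta\Big)g(z_k).
$$
The functional defining $F_N$ is continuous at simple infinite configurations without tied distances. Hence $F_N(\mathbf x)$ converges in law to a variable of mean $f(\mathbf x)\langle g\rangle$.

For bounded $B\subset\{f>0\}$ and finite $K$, the integral $\int_B\min(F_N,K)$ has a convergent mean and, by joint convergence, a vanishing variance. Letting $B$ and $K$ increase shows that $N^{-2}\sum g(z_k)\ge\langle g\rangle-\varepsilon$ w.h.p., for every $\varepsilon>0$. Applying this to $1-g$ gives the upper bound. ∎

No information about spectral edges is needed, because the bulk already accounts for almost all levels.

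### B. Elimination of off-resonant modes

Let $X=D+V$ be a matrix indexed by a set of modes $j=(a,b)$, with $D=\operatorname{diag}(d_j)$. Define
$$
w_j=\frac1{1+|d_j|},\qquad \ell=\sum_jw_j,\qquad T=w^{1/2}Vw^{1/2},\qquad Y(\lambda)=w^{1/2}(X-\lambda)w^{1/2},
$$
where $w=\operatorname{diag}(w_j)$. For $R\ge1$ let $J_R=\{j:|d_j|\le R\}$, and let $Y_R$ be the compression of $Y$ to $J_R$. Let $P(\lambda)$ be diagonal, with entries $[w_j(d_j-\lambda)]^{-1}$ outside $J_R$ and zero on $J_R$. For $|\lambda|\le R/2$ we have $\|P\|\le4$.

Suppose that $\|TPT\|\le1/8$ on the disk $|\lambda|\le R/4$. Then
$$(1+TP)^{-1}=(1-TP)(1-TPTP)^{-1}$$
exists and has norm at most $C(1+\|T\|)$. The block of $Y$ outside $J_R$ has inverse $P(1+TP)^{-1}$. By Schur's formula, the eigenvalues of $X$ in the disk are, with multiplicity, the zeros of
$$
\det[Y_R(\lambda)-\Sigma_R(\lambda)],\qquad \|\Sigma_R\|\le C(1+\|T\|)\,\|TPT\|,\tag{2}
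$$
where $\Sigma_R$ is the compression of $(1+TP)^{-1}TPT$ to $J_R$. Thus only $TPT$ has to be small, and random phases make it so.

**Lemma 2.** *Let $D$ be deterministic. Assume that $\mathbb E|V_{jk}|^4\le C\epsilon^4$, and that the law of $V$ is invariant under $V_{(a,b),k}\mapsto e^{i(\phi_a-\phi_b)}V_{(a,b),k}$ for all real $\phi_a$. Then*
$$
\mathbb E\|T\|_{\rm HS}^2\le C\epsilon^2\ell^2,\qquad
\mathbb E\sup_{|\lambda|\le R/4}\|TPT\|_{\rm HS}^2\le C\epsilon^4\ell^2\Big[\sum_{j\notin J_R}w_j^2+\Big(\sum_aw_{aa}\Big)^2\Big].
$$

*Proof.* The first bound is immediate. For the second, write
$$(TPT)_{jk}=\sqrt{w_jw_k}\sum_{l\notin J_R}\frac{V_{jl}V_{lk}}{d_l-\lambda}.$$
By the invariance, $\mathbb E\,V_{jl}V_{lk}\overline{V_{jl'}V_{l'k}}$ vanishes unless $l=l'$ or both modes have the form $(a,a)$. This proves the bound at each fixed $|\lambda|\le R/2$. Since $\|TPT\|_{\rm HS}^2$ is subharmonic, its supremum over the smaller disk is at most a constant times its mean over $|\lambda|=R/2$. ∎

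### C. The resonant block

Let $\xi=r^{-1/2}\sum_{\mu\le r}g_\mu\bar g'_\mu$, with independent standard complex Gaussians $g_\mu,g'_\mu$. This variable is phase invariant, has variance one, and has all moments. For independent copies $\xi_k$, any unit vector $u$, and any $a\in\mathbb C$,
$$
\mathbb P\Big(\Big|\sum_ku_k\xi_k-a\Big|\le y\Big)\le Cy^{1.8}.\tag{3}
$$
Indeed, given the $g'$, the sum is Gaussian with variance $\sum|u_k|^2e_k$, where $e_k$ has the law of $r^{-1}\sum_\mu|g'_\mu|^2$. The probability is at most $y^{1.8}\,\mathbb E(\sum|u_k|^2e_k)^{-0.9}$, and by convexity this expectation is at most $\mathbb E e_1^{-0.9}<\infty$.

**Proposition 3.** *Let $n\to\infty$. Let $D=\operatorname{diag}(d_1,\dots,d_M)$ be real and deterministic, with $M,\|D\|\le n^C$ and*
$$
\frac1n\sum_j\frac{\delta_{d_j}}{1+d_j^2}\to\frac{dx}{\pi(1+x^2)}\quad\text{weakly},\tag{4}
$$
$$
\#\{j:|d_j|\le n^{0.1}\}\le n^{1.2},\qquad\sum_{|d_j|>n^{0.1}}d_j^{-2}\le n^{0.92}.\tag{5}
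$$
*Let $V$ have independent entries distributed as $\xi/\sqrt n$. For fixed $\lambda_0=iy_0$ with $-1<y_0<1$, the eigenvalues of $\sqrt{n/2\pi}\,(D+V-\lambda_0)$ converge to the Ginibre process.*

The proof occupies Appendices A and B. The theorem of Ref. [10] does not apply directly, because only about $n$ of the $M\gg n$ modes hybridize.

## IV. Physical applications

Both jump ensembles are invariant under unitary conjugation, so we may take $H=\operatorname{diag}(E_a)$. In both Hamiltonian ensembles $\|H\|\le C$ w.h.p. For $j=(a,b)$ write $\omega_j=E_a-E_b$, and call the mode *off-diagonal* if $a\ne b$.

### A. Bohr frequencies

**Lemma 4.** *Let $f,g\ge0$.*

*(a) $\mathbb E\sum_jf(\omega_j)\le CN^2\int f$, where $j$ runs over off-diagonal modes.*

*(b) $\mathbb E\sum_{j,k}f(\omega_j)g(\omega_k)\le CN^3\int f\int g$, where $j,k$ run over off-diagonal modes sharing exactly one index.*

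*(c) Let the intervals $I$ shrink to $\omega\neq0$, with $\nu(\omega)>0$ and $N^2|I|\to\infty$. Then $\#\{j:\omega_j\in I\}/(N^2|I|)\to\nu(\omega)$ in probability.*

*(d) For the GUE, all energy gaps exceed $N^{-4/3}/\log N$ w.h.p.*

*Proof.* In both ensembles, the correlation functions of the energies satisfy
$$\rho_1\le CN,\qquad \rho_1/N\to p\ \text{ in }L^2,\qquad\rho_k\le\rho_1^{\otimes k},\qquad\rho_4\le\rho_2\otimes\rho_2 .$$
For the GUE, the first two facts are standard and the last two are the Hadamard and Fischer inequalities. They give (a) and (b).

The GUE kernel is $\mathcal K(E,E')=\sum_{k<N}\psi_k(E)\psi_k(E')$ [21]. The rescaled Hermite functions with $k\le N$ satisfy $\|\psi_k'\|_2\le CN$, and hence $\psi_k^2\le CN$. The Christoffel–Darboux formula then gives $\int\mathcal K(E,E-h)^2dE\le CN/h^2$. In either ensemble, the count in (c) therefore has mean $N^2|I|(\nu(\omega)+o(1))$. By $\rho_4\le\rho_2\otimes\rho_2$ and (b), its variance is at most its mean plus $CN^3|I|^2$. This proves (c).

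Finally, $\rho_2(E,E+h)\le\rho_1(E)\sum_{k<N}|\psi_k(E+h)-\psi_k(E)|^2$, whose integral over $E$ is at most $CN^4h^2$. The mean number of gaps below $h$ is thus at most $CN^4h^3$, which proves (d). ∎

### B. Normalized jump operators

#### 1. Model

Fix $(x,\omega)$ as in Theorem 1, and put
$$v=\frac{\pi\gamma^2\nu(\omega)}r,\qquad n=\frac{[\pi\nu(\omega)\gamma N]^2}r.$$
Then $N^2\nu(\omega)v=n/\pi$ and $c\log^2N\le n\le CN^{1/150}$. The matrix $X=i(\mathcal L+\gamma+i\omega)/v$ equals $D+V$, with
$$
d_j=\frac{\omega_j-\omega}v,\qquad
V_{(a,b),(a',b')}=\frac{i\gamma}v\sum_\mu(K_\mu)_{aa'}\overline{(K_\mu)_{bb'}}.\tag{6}
$$
Part (i) concerns the eigenvalues of $X$ at distances of order $n^{-1/2}$ from $\lambda_0=irx/(\pi\nu(\omega))$.

Given $H$, Lemma 2 applies with $\epsilon=n^{-1/2}$. Indeed, $\mathbb E|(K_\mu)_{ab}|^8\le CN^{-4}$, and the law of the $K_\mu$ is invariant under left multiplication by a diagonal unitary. For $n^3\le R\le n^{64}$, Lemma 4(a) gives
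$$\ell=O_P(n\log N)=O_P(n^{3/2}),\qquad\sum_{j\notin J_R}w_j^2=O_P(n/R),\qquad\sum_aw_{aa}\le Cn/N.$$
Consequently,
$$
\|T\|=O_P(n),\qquad\sup_{|\lambda|\le R/4}\|TPT\|=O_P(nR^{-1/2}).\tag{7}
$$

#### 2. Independence in a frequency window

Take $R=n^{64}$, so that $|J_R|=O_P(n^{65})$ and $n^{65}=o(\sqrt N)$. Since $\omega\ne0$ and $Rv\to0$, the window $J_R$ contains no mode $(a,a)$, and never both $(a,b)$ and $(b,a)$. By Lemma 4(b), the probability that two of its modes share an index is at most $CN^3(Rv)^2\le Cn^{130}/N\to0$.

When no indices are shared, distinct entries of $V$ in the window involve disjoint sets of entries of the Haar isometry. These lie in a block with $2r|J_R|$ rows and $2|J_R|$ columns.

We use Jiang's theorem [22]: a block of an $m\times m$ Haar unitary with $o(\sqrt m)$ rows and columns, multiplied by $\sqrt m$, has vanishing total variation distance from a standard complex Gaussian matrix. Given $H$, we may therefore replace the entries of $V$ in the window by independent copies of $\xi/\sqrt n$.

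Condition (4) holds in probability by Lemma 4(c), with tightness supplied by Lemma 4(a). Condition (5) holds w.h.p. by Lemma 4(a). By Proposition 3, applied conditionally on $H$, the compression of $X$ to $J_R$ has the Ginibre limit.

#### 3. Stability of the local spectrum

Fix a rectangle in the variable $\sqrt n(\lambda-\lambda_0)$. We claim that w.h.p.
$$\|Y_R(\lambda)^{-1}\|\le4n^{29}\quad\text{on its entire boundary}.\tag{8}$$
This event depends only on the window, so we work with independent entries.

Apply Sec. III B to the window matrix, with the smaller cutoff $n^3$. The bounds (7) hold for it too. The Schur complement of $Y_R$ on $J=J_{n^3}$ has the form $w^{1/2}X_0(\lambda)w^{1/2}$, where $X_0$ is the sum of $V_{JJ}$ and a matrix independent of $V_{JJ}$. Both $T$ and the inverse of the eliminated block have norm $O_P(n)$, and $w_j^{-1}\le1+n^3$ on $J$. The block inversion formula therefore gives, w.h.p.,
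$$\|Y_R(\lambda)^{-1}\|\le n^8\big(1+\|X_0(\lambda)^{-1}\|\big)\quad\text{for all }|\lambda|\le2.$$

For a square matrix, $\|X_0^{-1}\|_{\rm HS}^2=\sum_j\operatorname{dist}_j^{-2}$, where $\operatorname{dist}_j$ is the distance from row $j$ to the span of the other rows. By Eq. (3), at each fixed $\lambda$,
$$\mathbb P\big(\|X_0(\lambda)^{-1}\|>n^{21}\,\big|\,H\big)\le C|J|\,(n^{-41}|J|)^{0.9}=O_P(n^{-29.3}),$$
because $|J|=O_P(n^4)$. Take a union bound over a boundary net of spacing $n^{-29}/4$. Since $Y_R$ is 1-Lipschitz in $\lambda$, Eq. (8) follows.

For the full matrix, Eqs. (2) and (7) give $\|\Sigma_R\|=O_P(n^{-30})$. Thus w.h.p. $\det(Y_R-s\Sigma_R)$ has no zero on the boundary for any $s\in[0,1]$. By the argument principle, $X$ and its compression have the same number of eigenvalues in the rectangle. This holds simultaneously for finitely many rectangles and proves Theorem 1(i).

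#### 4. Ratio distribution

For two frequencies $\omega'\ne\pm\omega$, Lemma 4(b) shows that the two windows also share no index with each other, w.h.p. Jiang's theorem applies to their union, so the two local limits are independent. Lemma 1 now applies with
$$\lambda_*(x,\omega)=-\gamma+\gamma^2x-i\omega,\qquad\delta=\frac\gamma N,\qquad f=\frac r{2\pi}\,\mathbf 1\{|x|<\pi\nu(\omega)/r\}.$$
Here $\int f=\int\nu=1$. This proves Theorem 1(ii). ∎

The lower limit on $\gamma$ is sharp for part (i), up to logarithms. If $\gamma N\log N\to0$, use $v=N^{-2}$ in Eq. (6). Lemma 2 then gives $\|T\|\to0$ in probability. On the scale $N^{-2}$, the spectrum near $-\gamma-i\omega$ is thus asymptotically that of $-i[H,\cdot]-\gamma$, which lies on a line.

### C. Gaussian jump operators

#### 1. Model

Here $A\lesssim B$ means $A\le(\log N)^CB$ w.h.p. Put
$$\delta=\gamma^{1/2}N^{-5/4},\qquad\kappa=N^2\delta,\qquad\lambda_*=-\gamma+\gamma x/\sqrt N-i\omega.$$
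Then $\kappa\to\infty$ and $\kappa^2\le N^{1/2+1/300}$.

Write $X=(\mathcal L-\lambda_*)/\delta=D+V_1+V_2$. Here $V_1$ comes from $\sum_\mu W_\mu\rho W_\mu^\dagger$, the term $V_2$ comes from the off-diagonal entries of $\Omega$ in the anticommutator, and
$$
d_{ab}=\kappa\Big(\frac{\chi_a+\chi_b}2-x\Big)-i\,\frac{\omega_{ab}-\omega}\delta,\qquad\chi_a=\sqrt N(1-\Omega_{aa}).
$$
The $\chi_a$ are independent, centered and rescaled Gamma variables. For $a\ne b$, the density of $(\chi_a+\chi_b)/2$ converges uniformly to $\varphi(x)=\sqrt{r/\pi}\,e^{-rx^2}$. By Lemma 4(a), the points $d_j$ of off-diagonal modes have bounded mean density in the plane.

By Lemma 4(b,c), the modes with $|\operatorname{Im}d_j|\le R$, for fixed $R$, share no index w.h.p., and their imaginary parts have asymptotically uniform density $\kappa\nu(\omega)$. Given $H$, their real parts are then independent, with density $(\varphi(x)+o(1))/\kappa$ on bounded sets. By the law of small numbers, $\{d_j\}$ converges to a Poisson process of intensity $\nu(\omega)\varphi(x)$. The limits at frequencies $\omega'\ne\pm\omega$ are independent, for the same reason.

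#### 2. Stability of the local spectrum

Let $T=T_1+T_2$ correspond to $V_1+V_2$, and fix $R$. We have $\ell\lesssim\kappa$, $\sum_jw_j^2\lesssim1$, and $\sum_aw_{aa}\le C\kappa/N$. Also $\max_{a,b}|\Omega_{ab}-\delta_{ab}|\lesssim N^{-1/2}$.

Condition on $H$ and $\Omega$. Since $G_\mu=K_\mu\Omega^{1/2}$, Lemma 2 applies to $V_1$ with $\epsilon=\kappa/\sqrt N$. It gives
$$\|T_1\|\lesssim\frac{\kappa^2}{\sqrt N}\le N^{1/300},\qquad\sup_{|\lambda|\le R/4}\|T_1PT_1\|\lesssim\frac{\kappa^3}N\le N^{-1/5}.$$

The matrix $V_2$ is a sum of two terms, block diagonal in $b$ and in $a$ respectively, with entries $\lesssim\kappa$. We treat the first; the second is symmetric. Its weighted norm squared is $\lesssim\kappa^2\max_bs_b$, where
$$s_b=\sum_{a\ne a'}w_{ab}w_{a'b}.$$
By Lemma 4(d), for fixed $b$ the numbers $\operatorname{Im}d_{ab}$ are separated by $N^{2/3}/(\kappa\log N)$. If $a(b)$ minimizes $|\operatorname{Im}d_{ab}|$, it follows that
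$$\sum_{a'\ne a(b)}w_{a'b}\lesssim\kappa N^{-2/3}.$$
Pairs that avoid $a(b)$ thus contribute $\lesssim\kappa^2N^{-4/3}\le\kappa N^{-5/6}$ to $s_b$. If $|d_{a(b)b}|>N^{1/6}$, pairs that contain $a(b)$ contribute $\lesssim\kappa N^{-5/6}$. Otherwise they contribute at most
$$2\sum_{(a,b):\,|d_{ab}|\le N^{1/6}}w_{ab}\sum_{a'\ne a}\frac1{1+|\operatorname{Im}d_{a'b}|}.$$
On the event $\|H\|\le C$, average this over the $\chi$'s and apply Lemma 4(b). Its mean is at most $CN^3(\delta N^{1/6}/\kappa)(\delta\log N)=C\kappa N^{-5/6}\log N$. The terms $a'=b$ add only $C\delta N^{1/6}$.

Hence $\|T_2\|^2\lesssim\kappa^3N^{-5/6}$, and so $\|T_2\|\lesssim N^{-1/30}$. Altogether $\|TPT\|\lesssim N^{1/300-1/30}$, and Eq. (2) gives $\|\Sigma_R\|\lesssim N^{2/300-1/30}\to0$.

The compression of $T$ to $J_R$ also tends to zero, because $|J_R|=O_P(1)$ and $\epsilon\to0$. Therefore $Y_R-\Sigma_R$ differs from $w(D-\lambda)|_{J_R}$ by $o_P(1)$, uniformly in $|\lambda|\le R/4$. The distance from the $d_j$ to the boundary of a fixed rectangle is bounded below in probability. The argument principle now proves Theorem 2(i). Lemma 1, with $f=\varphi(x)\nu(\omega)$, proves Theorem 2(ii). ∎

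## V. Conclusions and outlook

For $\log N\le\gamma N\le N^{1/300}$, one Haar-random jump operator is enough to produce Ginibre spacing ratios, whether the Hamiltonian has GUE or independent levels. At the same rates, a GUE Hamiltonian with Gaussian jump operators produces flat ratios. A flat distribution at weak dissipation is therefore not, by itself, evidence of integrability.

The proofs do not reach the strong dissipation simulated in Ref. [4], where resonant modes share indices. Comparing the spectral widths $\gamma^2$ and $\gamma/\sqrt N$ suggests that the Gaussian ensemble turns Ginibre near $\gamma\sim N^{-1/2}$, but we have not proved this. Local Hamiltonians and fixed local jump operators also remain open.

## Appendix A: Gaussian perturbations of arbitrary matrices

We follow the method of Maltsev and Osman [10], with estimates that depend on neither the size nor the norm of the matrix.

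For a square matrix $B$ and $t=\eta^2>0$, put $B_\lambda=B-\lambda$, $S=(t+B_\lambda B_\lambda^\dagger)^{-1}$, and $\tilde S=(t+B_\lambda^\dagger B_\lambda)^{-1}$. The Hermitized resolvent is
$$
\mathcal G=\begin{pmatrix}-i\eta&B_\lambda\\B_\lambda^\dagger&-i\eta\end{pmatrix}^{-1}
=\begin{pmatrix}i\eta S&SB_\lambda\\B_\lambda^\dagger S&i\eta\tilde S\end{pmatrix},
$$
with $\|\mathcal G\|\le1/\eta$ and $\|\mathcal G\|_{\rm HS}^2=2\operatorname{tr}S$. For $\tau>0$ define
$$L_B(\lambda,t)=-\log\det S,\qquad\Psi_B(\lambda)=\sup_{t>0}\,[L_B(\lambda,t)-t/\tau].$$
The bracket is concave in $t$, and is maximal where $\tau\operatorname{tr}S=1$. At that point set
$$
\alpha=\tau t\operatorname{tr}S\tilde S,\qquad\beta=\tau\operatorname{tr}B_\lambda^\dagger S^2,\qquad\Gamma=\tau\operatorname{tr}S^2,\qquad\sigma=\alpha+|\beta|^2/\Gamma.
$$
Implicit differentiation gives
$$\sigma=\tau\,\partial_\lambda\partial_{\bar\lambda}\Psi_B.\tag{A1}$$

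**Proposition 5.** *Let $\tau\to0$, and let $A$ be deterministic matrices of any size. Suppose that for $B=A$ and $\lambda=0$ the maximizer satisfies $c\le t\le C$, that $\Gamma\ge c$, and that $\sigma$ has a positive limit. Let $\Xi$ have independent standard complex Gaussian entries. Then the eigenvalues of $\sqrt{\sigma/\pi\tau}\,(A+\sqrt\tau\,\Xi)$ converge to the Ginibre process.*

We compute the $k$-point function at $\lambda_i=\sqrt\tau\zeta_i$, for fixed $k$ and bounded $\zeta_i$.

### 1. Exact formula

Define
$$
I(B,\lambda)=\frac1{2\pi(\pi\tau)^{\dim B}}\int_{\|e\|=1}\exp(-\|B_\lambda e\|^2/\tau)\,de,\qquad
F(B)=\mathbb E\prod_{i=1}^k|\det(B+\sqrt\tau\,\Xi-\lambda_i)|^2,
$$
where $de$ is surface measure. Set $A_0=A$. Draw $e_i$ with density proportional to the integrand of $I(A_{i-1},\lambda_i)$, and let $A_i$ be the compression of $A_{i-1}$ to $e_i^\perp$. The partial Schur decomposition [10, Eqs. (4.19) and (5.6)] gives the correlation function in the variables $\zeta_i$ as
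$$
\rho_k(\zeta)=\tau^{k(k+1)/2}|\Delta(\zeta)|^2\;\mathbb E\Big[F(A_k)\prod_{i=1}^kI(A_{i-1},\lambda_i)\Big],\tag{A2}
$$
where $\Delta$ is the Vandermonde determinant.

Let $B$ be any compression of $A$ of codimension at most $k$, and let $\lambda=O(\sqrt\tau)$. For $t$ in a compact subset of $(0,\infty)$, compression changes $\mathcal G$ by an operator of bounded rank and norm. By the resolvent identity, the shift $\lambda$ changes it by $O(1)$ in Hilbert–Schmidt norm. Since $\|\mathcal G\|_{\rm HS}=O(\tau^{-1/2})$, the quantities $\tau\operatorname{tr}S$, $\alpha$, $\beta$, and $\Gamma$ change by $O(\sqrt\tau)$. As $\Gamma\ge c$, so does the maximizer $t$. All estimates below are uniform over such $B$ and $\lambda$.

### 2. Spherical integrals

Let $g$ be a complex Gaussian vector of covariance $\tau\tilde S$, taken at the maximizer, and let $q$ be the density of $\|g\|^2$. Then $I=\pi^{-1}e^{-\Psi_B(\lambda)}q(1)$.

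The variable $\|g\|^2$ is a weighted sum of exponentials, with mean one and variance $\tau\Gamma$. After standardization, its characteristic function has modulus $\prod_j(1+a_js^2)^{-1/2}$, where $\sum a_j=1$ and $\max a_j=O(\tau)$. This is at most $(1+s^4/4)^{-1/2}$. The central limit theorem and Fourier inversion give $\sup q=O(\tau^{-1/2})$ and
$$
I(B,\lambda)=\frac{1+o(1)}{\pi\sqrt{2\pi\tau\Gamma}}\,e^{-\Psi_B(\lambda)}.\tag{A3}
$$

The vector $e$ is $g$ conditioned on $\|g\|=1$. Let $O$ be Hermitian and bounded. Tilting by $\exp(\pm\tau^{-1/2}g^\dagger Og)$ changes the covariance by a factor $1+O(\sqrt\tau)$ in the order of matrices, so the bound on $\sup q$ persists. The normalization of the tilt is $\exp[\pm\sqrt\tau\operatorname{tr}\tilde SO+O(1)]$. Hence
$$\mathbb E\exp\big[\pm\tau^{-1/2}(e^\dagger Oe-\tau\operatorname{tr}\tilde SO)\big]\le C.$$
Thus $e^\dagger Oe-\tau\operatorname{tr}\tilde SO\to0$ in probability, and by linearity this holds for every bounded $O$.

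If $B'$ is the compression of $B$ to $e^\perp$, Jacobi's identity gives
$$
\exp[L_{B'}(\lambda,t)-L_B(\lambda,t)]=t\,(e^\dagger Se)(e^\dagger\tilde Se)+|e^\dagger SB_\lambda e|^2.
$$
The right side is bounded and Lipschitz in $(\lambda,t)$. By the concentration just proved, it equals $\alpha\Gamma+|\beta|^2+o_P(1)$. Moreover, $\Psi_{B'}-\Psi_B$ lies between the values of $L_{B'}-L_B$ at the two maximizers. Therefore, for $i\le l$,
$$
\exp[\Psi_{A_l}(\lambda_i)-\Psi_{A_{l-1}}(\lambda_i)]=\Gamma\sigma+o_P(1),\tag{A4}
$$
and the left side is bounded by a constant.

### 3. Characteristic polynomials

Let $Z=\operatorname{diag}(\zeta_i)$. We use the duality formula [10,23]
$$
F(B)=\int_{\mathbb C^{k\times k}}\frac{dQ}{(\pi\tau)^{k^2}}\,e^{-\operatorname{tr}QQ^\dagger/\tau}\det\mathcal M,\qquad
\mathcal M=\begin{pmatrix}B-\sqrt\tau Z&-Q\\Q^\dagger&B^\dagger-\sqrt\tau Z^\dagger\end{pmatrix},
$$
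in which $B$ acts on one tensor factor and $Q,Z$ on the other. Let $\mathcal M_0$ be the matrix at $Z=0$. Then
$$\mathcal M_0^\dagger\mathcal M_0=\operatorname{diag}(B^\dagger B+QQ^\dagger,\;BB^\dagger+Q^\dagger Q).$$

Put $\psi(s)=L_B(0,s)-s/\tau$, with maximizer $t$, and $b(s)=\operatorname{tr}B^\dagger(s+BB^\dagger)^{-1}$. Since $\Gamma\ge c$, concavity gives
$$\psi(s)-\psi(t)\le-\frac c\tau\min(|s-t|,|s-t|^2).$$
Also $|b'(s)|\le C/\tau$ when $s$ is bounded away from zero. Define the normalized integrand
$$\mathcal I(Q)=e^{-\operatorname{tr}QQ^\dagger/\tau}\det\mathcal M\;\exp\big[-k\psi(t)+2\sqrt\tau\operatorname{Re}(b(t)\operatorname{tr}Z)\big].$$

To dominate it, use $|\det\mathcal M|^2\le\det(\mathcal M^\dagger\mathcal M+\varepsilon)$, and bound the concave function $\log\det$ by its tangent at $\mathcal M_0^\dagger\mathcal M_0+\varepsilon$. Let $t_l$ be the eigenvalues of $QQ^\dagger$, and let $x_l=|t_l+\varepsilon-t|$. When all $t_l+\varepsilon$ are bounded away from zero, this gives
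$$
|\mathcal I(Q)|\le C\exp\Big\{\frac{k\varepsilon}\tau+\sum_l\Big[\frac{Cx_l}{\sqrt\tau}-\frac c\tau\min(x_l,x_l^2)\Big]\Big\},
$$
with $c$ independent of $\varepsilon$. Where some $t_l<t/2$, take $\varepsilon$ to be a small constant; that region contributes $O(e^{-c'/\tau})$. Elsewhere take $\varepsilon=0$. This gives an integrable majorant in the variables
$$Q=(t+\sqrt\tau h)^{1/2}U,\qquad\frac{dQ}{(\pi\tau)^{k^2}}=\frac{\tau^{-k^2/2}\,dh\,dU}{\pi^{k(k-1)/2}\prod_{j<k}j!},$$
where $h$ is Hermitian, $dh=\prod_idh_{ii}\prod_{i<j}d^2h_{ij}$, and $dU$ is normalized Haar measure.

For bounded $h$, the matrix $\mathcal M_0^{-1}(\mathcal M-\mathcal M_0)$ has operator norm $O(\sqrt\tau)$ and bounded Hilbert–Schmidt norm. We may therefore expand the logarithm of the determinant to second order. With $Z'=UZ^\dagger U^\dagger$ and $\beta'=\tau\operatorname{tr}(B^\dagger S)^2=O(1)$,
$$
\log\mathcal I=-\frac\Gamma2\operatorname{tr}h^2+\operatorname{tr}h(\beta Z+\bar\beta Z')-\operatorname{Re}(\beta'\operatorname{tr}Z^2)+\alpha\operatorname{tr}ZZ'+o(1).
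$$
Maximizing the case $k=1$ over $h$ gives
$$\Psi_B(\sqrt\tau\zeta)=\psi(t)-2\sqrt\tau\operatorname{Re}(b(t)\zeta)+\operatorname{Re}[(\beta^2/\Gamma-\beta')\zeta^2]+\sigma|\zeta|^2+o(1).$$
For general $k$, the Gaussian integral over $h$ produces the same $\zeta_i^2$ terms and replaces $\alpha$ by $\sigma$. The integral over $U$ is the Harish-Chandra–Itzykson–Zuber integral,
$$\int e^{\sigma\operatorname{tr}ZZ'}dU=\frac{\prod_{j<k}j!}{\sigma^{k(k-1)/2}}\,\frac{\det(e^{\sigma\zeta_i\bar\zeta_j})}{|\Delta(\zeta)|^2}.$$
Let $\mathcal D(\zeta)=\det\big(\exp[\sigma(\zeta_i\bar\zeta_j-|\zeta_i|^2/2-|\zeta_j|^2/2)]\big)_{i,j\le k}$. We obtain
$$
F(B)=\frac{(2\pi)^{k/2}}{(\tau\Gamma)^{k^2/2}}\,e^{\sum_i\Psi_B(\lambda_i)}\Big[\frac{\mathcal D(\zeta)}{\sigma^{k(k-1)/2}|\Delta(\zeta)|^2}+o(1)\Big].\tag{A5}
$$

### 4. Correlation functions

Insert Eqs. (A3) and (A5) into Eq. (A2). The exponentials telescope into $k(k+1)/2$ factors of the form (A4), and bounded convergence applies. All powers of $\tau$ and $\Gamma$ cancel, leaving
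$$\rho_k(\zeta)=(\sigma/\pi)^k\,\mathcal D(\zeta)+o(1),$$
uniformly on compact sets. The Ginibre process is determined by its correlation functions, so Proposition 5 follows. ∎

## Appendix B: Independent entries

We prove Proposition 3. The resolvent estimate follows the scheme of the local circular law [24], and the replacement argument follows Tao and Vu [9]. "Overwhelming probability" means probability at least $1-n^{-K}$ for every fixed $K$ and large $n$.

### 1. Resolvent estimate

Let $X=D+V$, where the $\sqrt nV_{jk}$ are independent, centered, of common variance $\theta$, and have uniformly bounded moments of each order. Assume $\max(1/2,|y_0|)<\theta\le1$. Let $\lambda=x+iy$ range over a small fixed disk around $\lambda_0$, on which $|y|\le\theta-c$. Let $\eta_0=n^{-0.95}\le\eta\le1$.

Use the notation of Appendix A with $B=X$, and put
$$m=\frac\eta n\operatorname{tr}S,\qquad u=\eta+\theta m.$$
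Let $\mathcal G_{[j]}$ be the $2\times2$ block of $\mathcal G$ belonging to index $j$. Schur's formula expresses its inverse through quadratic and bilinear forms in row $j$ and column $j$ of $V$. Apart from $V_{jj}$, these two vectors are independent of each other and of the resolvent $\mathcal G^{(j)}$ of the minor.

The two quadratic forms have mean $i\theta m^{(j)}$, and the bilinear forms have mean zero. The fluctuations of each form are bounded in every $L^p$ by a constant times $n^{-1}\|\mathcal G^{(j)}\|_{\rm HS}=\sqrt{2m^{(j)}/n\eta}$ [25]. Interlacing gives $|m-m^{(j)}|\le C/(n\eta)$. Using a polynomial net in $(\lambda,\eta)$, we conclude that with overwhelming probability
$$
\mathcal G_{[j]}^{-1}=\begin{pmatrix}-iu&d_j-\lambda\\d_j-\bar\lambda&-iu\end{pmatrix}+O\big(n^{-0.02}\sqrt{1+u}\big)
$$
for all $j,\lambda,\eta$. The main term is $\sqrt{u^2+|d_j-\lambda|^2}$ times a unitary. Thus, whenever $u\ge c$,
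$$
\mathcal G_{[j]}=\frac1{u^2+|d_j-\lambda|^2}\Big[\begin{pmatrix}iu&d_j-\lambda\\d_j-\bar\lambda&iu\end{pmatrix}+O\big(n^{-0.02}\sqrt{1+u}\big)\Big].\tag{B1}
$$

Sum the diagonal entries and use Eq. (4). If $u\ge3$, this gives $m\le(1/3+o(1))u$, which contradicts $u\le1+m$. For $c\le u\le3$ it gives
$$
m=\frac u{\sqrt{u^2+y^2}}+o(1),\qquad\text{hence}\qquad u\Big(1-\frac\theta{\sqrt{u^2+y^2}}\Big)=\eta+o(1).\tag{B2}
$$
At $u=\frac12\sqrt{\theta^2-y^2}$ the left side of the last equation is negative and bounded away from zero, so this value is excluded. At $\eta=1$ we have $u\ge1$. By continuity in $\eta$, $u$ stays above the excluded value. Therefore Eqs. (B1) and (B2) hold throughout.

In particular, for $\eta_0\le\eta\le1$, both diagonal entries belonging to $j$ satisfy
$$\operatorname{Im}\mathcal G_{aa}\le\frac C{1+d_j^2}.\tag{B3}$$
Now $\eta\operatorname{Im}\mathcal G_{aa}$ increases with $\eta$, and $|\partial_\eta\mathcal G_{ab}|\le\eta^{-1}\max_a\operatorname{Im}\mathcal G_{aa}$. Integrating from $\eta=1$ down to $\eta_1=n^{-1.25}$ gives
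$$\max_{a,b}|\mathcal G_{ab}(\eta_1)|\le C\log n+C\eta_0/\eta_1\le Cn^{0.3}.\tag{B4}$$

### 2. Regularization

Let $\phi$ be real, smooth, and compactly supported, and put $\phi_n(\lambda)=\phi(\sqrt n(\lambda-\lambda_0))$. Girko's formula reads
$$\sum_k\phi_n(\lambda_k)=\frac1{4\pi}\int\nabla^2\phi_n(\lambda)\,L_X(\lambda,0)\,d^2\lambda,$$
and $\int|\nabla^2\phi_n|\le C$. Suppose that the entries also satisfy Eq. (3). We show that replacing $L_X(\lambda,0)$ by $L_X(\lambda,\eta_1^2)$ changes the integral by $o_P(1)$.

Work on the event of the preceding subsection. By Eqs. (B3) and (5), a left singular vector of $X-\lambda$ with singular value at most $\eta_0$ has mass at most $C\eta_0n^{0.92}<1/2$ on the indices with $|d_j|>n^{0.1}$. Separating singular values below and above $\eta_0$ gives
$$
\operatorname{tr}S(\eta)\le2\sum_{|d_j|\le n^{0.1}}S_{jj}(\eta)+2\operatorname{tr}S(\eta_0),\qquad\operatorname{tr}S(\eta_0)\le Cn^{1.95}.
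$$
Also $S_{jj}(\eta)\le(\eta^2+\operatorname{dist}_j^2)^{-1}$, where $\operatorname{dist}_j$ refers to the rows of $X-\lambda$. Equation (3) therefore gives $\mathbb E\,\eta^2S_{jj}(\eta)\le C(n\eta^2)^{0.9}$. The nonnegative difference
$$L_X(\lambda,\eta_1^2)-L_X(\lambda,0)=2\int_0^{\eta_1}\eta\operatorname{tr}S(\eta)\,d\eta$$
thus has expectation, restricted to this event, at most
$$Cn^{1.2}(n\eta_1^2)^{0.9}+Cn^{1.95}\eta_1^2\le Cn^{-0.15}.$$
Integrating against $|\nabla^2\phi_n|$ proves the claim.

### 3. Insertion of a Gaussian component

Fix an integer $K$. For all small $s>0$ there is a phase-invariant $\xi'$, with all moments finite, such that $\tilde\xi=\xi'+\sqrt s\,g$ has the same mixed moments as $\xi$ up to order $K$. Here $g$ is an independent standard complex Gaussian.

To see this, note that only the moments of $|\xi'|^2$ need to be chosen. They solve a triangular linear system, and tend to those of $|\xi|^2$ as $s\to0$. The density of $|\xi|^2$ is bounded below on $[1,2]$. Adding a small polynomial of integral zero on that interval realizes any sufficiently small change of finitely many moments.

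We choose $s$ with $1-s>\max(1/2,|y_0|)$. The variable $\tilde\xi$ satisfies Eq. (3) because of its Gaussian component.

Replace the entries $\xi/\sqrt n$ by $\tilde\xi/\sqrt n$, one at a time, in the observable
$$\mathcal O=\exp\Big[\frac i{4\pi}\int\nabla^2\phi_n\;L_X(\lambda,\eta_1^2)\,d^2\lambda\Big].$$
Every intermediate matrix satisfies Eq. (B4) with overwhelming probability, and its random entries are at most $n^{-0.45}$ in modulus. By the resolvent identity, Eq. (B4) persists, with a larger constant, when the entry being replaced takes any value of modulus at most $n^{-0.45}$. This last event is independent of that entry.

On this event, derivatives of $\mathcal O$ of order $l$ in the entry are $O(n^{0.3l})$. Taylor expansion at zero and the matching of moments bound the change of $\mathbb E\mathcal O$ in one replacement by $Cn^{-0.15(K+1)}$. The exceptional events contribute less than any power of $n$. There are at most $n^C$ replacements, so the total change vanishes if $K$ is large enough.

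By the regularization step, the characteristic functionals of the two local eigenvalue processes differ by $o(1)$. It remains to treat
$$A+\sqrt\tau\,\Xi,\qquad\tau=s/n,\qquad A=D+n^{-1/2}(\xi'_{jk}).$$

### 4. Identification of the limit

Apply the resolvent estimate to $A$, with $\theta=1-s$. The equation $\tau\operatorname{tr}S=1$ reads $sm=\eta$. By Eq. (B2), $sm/\eta$ is large at $\eta_0$ and less than one at $\eta=1$, so the solution lies between them. There $u=m$, and Eq. (B2) gives
$$u^2+y^2=1+o(1),\qquad\eta=s\sqrt{1-y^2}+o(1).$$
Moreover, $\Gamma\ge\tau\sum_jS_{jj}^2\ge c$ by Eqs. (B1) and (4).

To find $\sigma$, use $\partial_\lambda\Psi_A=-\operatorname{tr}A_\lambda^\dagger S$ and the off-diagonal entries of Eq. (B1). Uniformly near $\lambda_0$,
$$
\frac1n\partial_\lambda\Psi_A=-\frac1n\sum_j\frac{d_j-x+iy}{1+(d_j-x)^2}+o(1)=c_n-iy+o(1),
$$
where $c_n$ does not depend on $\lambda$. For the last step, subtract the value of the real part at $x=0$. The difference of the summands is $O((1+d_j^2)^{-1})$ and has zero integral in $d_j$, so Eq. (4) applies.

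Derivatives of $L_A$ of order two and three are sums of traces containing at least two resolvent blocks. They are therefore $O(\|\mathcal G\|_{\rm HS}^2)=O(n)$. Since $|\partial_t^2L_A|\ge cn$, the third derivatives of $\Psi_A/n$ are bounded. We may thus differentiate the last display, obtaining $n^{-1}\partial_\lambda\partial_{\bar\lambda}\Psi_A\to1/2$. By Eq. (A1), $\sigma\to s/2$.

Proposition 5 now applies to $A-\lambda_0$, conditionally on $A$. Its scale factor is $\sqrt{\sigma/\pi\tau}=(1+o(1))\sqrt{n/2\pi}$. This proves Proposition 3. ∎
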